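# Asymptotic Capacity-Distortion Regions for Classes of Broadcast Channels with Feedback and a Large Common Link

Claude

*Autonomous unpublished manuscript*

**Abstract**—A transmitter sends two private messages over a finite-alphabet, state-dependent broadcast channel (BC) and estimates the states from generalized feedback. It also has a noiseless link of capacity $C_0\ge0$ that both receivers observe. We strengthen the outer bound of Ahmadipour, Wigger and Kobayashi, and we give a coding scheme in which one receiver's message is a permutation of the other receiver's message set. When the transmitter learns both outputs, the gap between the two bounds vanishes as $C_0\to\infty$ over the *entire* capacity-distortion region for three classes: semideterministic BCs, BCs where each output alone is independent of the input, and BCs where the input and either output determine the other output. For an arbitrary BC, the gap vanishes wherever neither rate exceeds $C_0$, provided that the transmitter learns the output of the receiver with the larger rate. The limiting regions have single-letter descriptions and can be strictly smaller than the earlier outer bound.

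## I. Introduction

A transmitter that listens to the echo of its own signal can use it both to estimate its environment and to adapt its later transmissions. Kobayashi, Caire and Kramer [3] modeled the echo as generalized feedback and found the single-user capacity-distortion tradeoff. Ahmadipour, Wigger and Kobayashi [1] (see also [2]) treated two receivers. They solved the physically degraded case and bounded the region of a general BC.

Their converse follows Ozarow and Leung [5]. One receiver is given both outputs, after which feedback no longer helps communication [4]. Inner bounds with feedback appear in [7]–[9]. They are known to be tight in special cases, such as Dueck's channel [6] and its additive generalization in [7]. For the semideterministic BC, Bracher and Wigger [10] showed that feedback can enlarge the capacity region, but did not determine that region. Converses for Gaussian BCs with noisy feedback are given in [11]. The recent characterization in [12] concerns BCs without feedback and uses auxiliary alphabets of unbounded size.

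Dueck's channel and the non-degraded example in [1, Sec. V-B] contain a noiseless link that both receivers observe. The current paper attaches such a link, of capacity $C_0$, to an arbitrary BC and studies the tradeoff between the two individual rates and the distortions. We first prove an outer bound for all channels and all $C_0\ge0$. It is contained in the bound of [1], and strictly so on that paper's Dueck example for a range of parameters. Our main result is that the new bound becomes tight as $C_0\to\infty$, in the following cases.

- If both outputs are fed back, it is tight over the whole region for the three classes in the abstract.
- For any BC, it is tight at all points with $R_2\le R_1\le C_0$ if output 1 is fed back. The feedback about output 2 may be arbitrary. The same holds with the receivers exchanged.

The converse adapts the telescoping argument used for semideterministic BCs [13], [14]. Without feedback, its new sum-rate constraint reduces to one found in [15]. The scheme masks a decoding rule with a random permutation, a device from secure computation due to Kilian [16] and to Feige, Kilian and Naor [17]. From Wu and Wigger [9] it takes the idea of inserting feedback information into a codeword at no cost to a decoder that already knows it.

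Section II describes the model. Section III gives the general bounds and revisits Dueck's BC. Section IV contains the main result and an example. The longer proofs are in the appendices.

## II. System Model

All alphabets are finite, logarithms are binary, $[a]^+=\max\{a,0\}$, and $H_{\rm b}$ is the binary entropy function. Throughout, $\{k,j\}=\{1,2\}$.

A state-dependent memoryless BC (SDMBC) has i.i.d. states of law $P_{S_1S_2}$ and a transition law $P_{Y_1Y_2Z|S_1S_2X}$. Receiver $k$ observes $Y_k$, and the transmitter observes $Z$. Any state information at Receiver $k$ is included in $Y_k$. The convention of [1] is the case where $Y_k$ contains $S_k$.

At each time, both receivers also observe a symbol $X_{0,i}\in\mathcal X_0$ chosen by the transmitter. We set $C_0=\log|\mathcal X_0|$. The case $C_0=0$ is an arbitrary SDMBC without a link.

A $(2^{nR_1},2^{nR_2},n)$ code consists of

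1. independent uniform messages $W_k\in[1:2^{nR_k}]$;
2. encoding functions $(X_{0,i},X_i)=\phi_i(W_1,W_2,Z^{i-1})$;
3. decoders $\hat W_k=g_k(X_0^n,Y_k^n)$;
4. estimators $\hat S_k^n=h_k(X_0^n,X^n,Z^n)$.

**Definition 1.** Fix distortion functions $d_k$ with values in $[0,\infty)$. A quadruple $(R_1,R_2,D_1,D_2)$ is *achievable* if some sequence of codes has vanishing error probability and
$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E[d_k(S_{k,i},\hat S_{k,i})]\le D_k,\qquad k=1,2.$$
The closure of the set of achievable quadruples is $\mathcal{CD}(C_0)$. A real quadruple is *$\epsilon$-achievable* if
$$([R_1-\epsilon]^+,[R_2-\epsilon]^+,D_1+\epsilon,D_2+\epsilon)\in\mathcal{CD}(C_0).$$

Symbolwise estimation is optimal, so the distortions act as input costs.

**Lemma 1** ([1, Lemma 1])**.** *For any encoder, the least expected distortion for state $k$ is $\frac1n\sum_i\mathbb E[c_k(X_i)]$, where*
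$$c_k(x)=\sum_z\min_{\hat s}\sum_s P_{S_kZ|X}(s,z|x)\,d_k(s,\hat s).$$

**Definition 2.** Output $k$ is *fed back* if $Y_k$ is a function of $(X,Z)$.

If a fed-back output contains $S_k$, the transmitter learns $S_k$ exactly. A sensing tradeoff therefore concerns the states that the fed-back outputs do not reveal.

## III. General BCs

### A. General Bounds

Let $\mathcal O(C_0)$ be the set of nonnegative quadruples for which there are a pmf $P_X$ and, for each $k=1,2$, variables with law $P_XP_{U_k|X}P_{Y_1Y_2Z|X}P_{B_k|XZ}$ that satisfy

$$R_k\le C_0+I(U_k;Y_k),\tag{1a}$$
$$R_1+R_2\le C_0+I(U_k;Y_k)+I(X;Y_1,Y_2|U_k),\tag{1b}$$
$$R_k\le C_0+I(X;Y_k)-I(B_k;Z|X,Y_k),\tag{1c}$$
$$R_1+R_2\le C_0+I(X;Y_k,B_k)-I(B_k;X,Z|Y_j),\tag{1d}$$
and
$$\mathbb E[c_1(X)]\le D_1,\qquad \mathbb E[c_2(X)]\le D_2.\tag{2}$$
We require $|\mathcal U_k|\le|\mathcal X|+1$ and $|\mathcal B_k|\le|\mathcal X||\mathcal Z|+1$. Hence $\mathcal O(C_0)$ is closed.

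**Theorem 2.** *For every SDMBC and every $C_0\ge0$, we have $\mathcal{CD}(C_0)\subseteq\mathcal O(C_0)$.*

*Proof:* See Appendix A. ∎

**Remark 1.** Put $\bar X=(X_0,X)$ and $\bar Y_k=(X_0,Y_k)$. The outer bound of [1], in the form proved in its Appendix A, consists of (2) and
$$R_k\le I(\bar U_k;\bar Y_k),\qquad R_j\le I(\bar X;\bar Y_1,\bar Y_2|\bar U_k),\qquad k=1,2.$$
These inequalities already follow from (1a)–(1b). Take $X_0$ uniform and independent, and let $\bar U_k$ be $(U_k,X_0)$, erased with the probability that makes $I(\bar U_k;\bar Y_k)=R_k$. The two right-hand sides then add up to a convex combination of the right side of (1b) and $C_0+I(X;Y_1,Y_2)$. Both are at least $R_1+R_2$.

We will use two other forms of (1d). Under the Markov chain $B-(X,Z)-(Y_1,Y_2)$,
$$I(X;Y_k,B)-I(B;X,Z|Y_j)=I(X;Y_k)+I(B;Y_j)-I(B;Y_k)-I(B;Z|X,Y_k),\tag{3}$$
and both sides are equal to
$$I(X;Y_1,Y_2)-I(X;Y_j|Y_k,B)-I(B;Y_k|Y_j)-I(B;Z|X,Y_1,Y_2).\tag{4}$$
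For (3), write $I(B;X,Z|Y_j)=I(B;Y_k,X,Z)-I(B;Y_j)$. For (4), write it as $I(B;Y_k,X,Z|Y_j)$. In both cases apply the chain rule in the order $Y_k,X,Z$.

The inner bound below is the main step of the paper.

**Proposition 3.** *Suppose that output $k$ is fed back. For every $\epsilon>0$ there is a finite $L$, depending only on $\epsilon$, the SDMBC and the distortion functions, with the following property. Let $C_0\ge L$, and take any law $P_{UX}P_{Y_1Y_2Z|X}P_{B|XZ}$. Every nonnegative quadruple with $R_k\ge R_j$ that satisfies (2) and*
$$R_k\le C_0+\min\{I(U;Y_k),\ I(X;Y_k)-I(B;Z|X,Y_k)\},\tag{5a}$$
$$R_1+R_2\le C_0+I(U;Y_k)+I(X;Y_k,B|U)-I(B;X,Z|Y_j)\tag{5b}$$
*is $\epsilon$-achievable.*

*Proof:* See Appendix B. ∎

The idea for $k=1$ is as follows. Suppose a code carries an index $J$, and Receiver 2 holds a statistic $F$ with $J=\sigma(F)$, where the permutation $\sigma$ depends on $Y_1^n$. Receiver 2 cannot decode, because it does not know $\sigma$.

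Let Receiver 1's message be a permutation $\Pi$ and Receiver 2's message an index $V$. The transmitter sends $J=\Pi(V)$, learns $\sigma$ from the feedback, and puts $\Pi^{-1}\circ\sigma$ on the link. Receiver 2 applies this map to $F$ and finds $V$. Receiver 1 knows $\sigma$ and finds $\Pi$. So every link bit that helps Receiver 2 is also a message bit for Receiver 1. Making the relation between $J$ and $F$ one-to-one has a price, which produces the second term in (5a).

### B. Example: Dueck's BC with Binary States

The example of [1, Sec. V-B] has $C_0=1$. Its law depends on the other two input bits only through their modulo-2 sum, which we call $X$. It can thus be written as
$$Z_1=S_1N,\qquad Z_2=S_2(N\oplus X),\qquad Y_k=(Z_k,S_1,S_2),\qquad Z=(Z_1,Z_2).$$
Here $N$ is Bernoulli-$\frac12$, the states are Bernoulli-$p$, and all three are independent. For Hamming distortion and $p>\frac12$, both states have the cost function [1, App. B]
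$$c(0)=\tfrac12\min\{p,(1-p)(2-p)\},\qquad c(1)=p(1-p).$$

**Corollary 4.** *Let $\frac12<p<\frac23$, $\frac12<\beta<1$ and $D=(1-\beta)c(0)+\beta c(1)$. The quadruple $(1,p^2H_{\rm b}(\beta),D,D)$ satisfies the outer bound of [1], but it lies outside $\mathcal O(1)$ and hence outside $\mathcal{CD}(1)$.*

*Proof:* We have $I(X;Y_k)=0$ and $I(X;Y_1,Y_2)=p^2H_{\rm b}(P_X(1))$. So (1a), (1b) and (2) hold with $P_X(1)=\beta$ and constant $U_k$. Remark 1 gives the first claim.

Suppose the quadruple is in $\mathcal O(1)$, and write $B=B_1$. Since $c(1)<c(0)$, constraint (2) gives $P_X(1)\ge\beta$. Then (1c), (1d) and (4) force $P_X(1)=\beta$ and
$$I(B;Y_1|Y_2)=I(X;Y_2|Y_1,B)=I(B;Z|X,Y_1)=0.$$
Let $\mu_{x,z_1z_2}$ be the law of $B$ given $X=x$ and $Z=(z_1,z_2)$. We use these three vanishing terms under different values of $S=(S_1,S_2)$.

- For $S=(1,1)$ and $Z_2=0$, the first gives $\mu_{0,00}=\mu_{1,10}$. Call this law $\mu$.
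- For $S=(1,1)$ and $Z_1=0$ we have $X=Z_2$. By the second, $\mu$ and $\mu_{1,01}$ have disjoint supports.
- For $S=(0,1)$ and $X=1$, the third gives $\mu_{1,00}=\mu_{1,01}$.
- For $S=(1,0)$, the first gives $(1-\beta)\mu+\beta\mu_{1,00}=(1-\beta)\mu_{0,10}+\beta\mu$.

Evaluating the last identity on the support of $\mu$ gives $1-\beta\ge\beta$, a contradiction. ∎

## IV. BCs with a Large Common Link

### A. Tightness of the Bounds

**Theorem 5.** *Suppose that output $k$ is fed back. For every $\epsilon>0$ there is a finite $L$ such that, for $C_0\ge L$, a quadruple in $\mathcal O(C_0)$ with $R_k\ge R_j$ is $\epsilon$-achievable whenever one of the following holds:*

*(i) $R_k\le C_0$;*

*(ii) any two of the pmfs $P_{Y_k|X=x}$ are equal or have disjoint supports;*

*(iii) $Y_j$ is a function of $(X,Y_k)$.*

*Proof:* Take $L$ from Proposition 3, and take $P_X,U_k,B_k$ satisfying (1) and (2). In each case we choose $(U,B)$ so that (5) holds.

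(i) Let $U$ be constant and $B=B_k$. Then (5a) follows from $R_k\le C_0$ and (1c), while (5b) is (1d).

(ii) Call two inputs equivalent if they induce the same law of $Y_k$. Let $U$ be the class of $X$, and let $B=B_k$. Then $I(U;Y_k)=I(X;Y_k)$, so (5a) is (1c). Also, $U$ is a function of $Y_k$, so $I(U;Y_k)=I(U;Y_k,B)$ and (5b) is (1d).

(iii) Here $Y_j$ is a function of $(X,Z)$, so we may take $B=Y_j$ and $U=U_k$. Both subtracted terms in (5) vanish, and (5) becomes (1a)–(1b). ∎

Cases (i) and (ii) assume nothing about the feedback from Receiver $j$. For example, they cover the half $R_1\ge R_2$ for every BC with $Y_1=f(X)$, whatever $Z$ is. This includes the situation of [1], where Receiver 2 knows a state that the transmitter can only estimate.

**Corollary 6.** *Suppose that both outputs are fed back. The Hausdorff distance between $\mathcal{CD}(C_0)$ and $\mathcal O(C_0)$ tends to zero as $C_0\to\infty$ in each of these cases:*

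1. *$Y_1$ is a function of $X$;*
2. *neither $P_{Y_1|X=x}$ nor $P_{Y_2|X=x}$ depends on $x$;*
3. *each output is a function of $X$ and the other output.*

*For every SDMBC with both outputs fed back, the same holds after both regions are intersected with $\{R_1\le C_0,\ R_2\le C_0\}$.*

*Proof:* Combine Theorem 2 with Theorem 5 for $k=1$ and $k=2$. In case 1, use (ii) for $k=1$ and (iii) for $k=2$. In case 2, use (ii) twice, and in case 3, use (iii) twice. The last claim uses (i). ∎

Case 3 includes all channels $Y_k=(f_k(X,N),N)$ with a random parameter $N$ and arbitrary functions $f_k$. In this case the proof uses only (1a)–(1b).

In case 1, the proof shows that only the following four rate constraints matter in the limit:
$$
\begin{aligned}
R_1&\le C_0+H(Y_1)-I(B;Z|X),\\
R_1+R_2&\le C_0+H(Y_1|B)+I(B;Y_2)-I(B;Z|X),\\
R_2&\le C_0+I(U;Y_2),\\
R_1+R_2&\le C_0+I(U;Y_2)+I(X;Y_1,Y_2|U).
\end{aligned}
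$$
The first two extend constraints of the no-feedback region [13]. The auxiliary variable may now depend on the feedback, at the price $I(B;Z|X)$.

### B. Example: A BC with Equal or Unequal Outputs

Let $q\ge3$ and $X\in\{0,1\}$. Let $N$, $N'$ and $S$ be independent and uniform on $\mathbb Z_q$, $\mathbb Z_q\setminus\{0\}$ and $\{0,1\}$, respectively. Set
$$Y_1=N,\qquad Y_2=N+XN'\bmod q,\qquad Z=(Y_1,Y_2,(1-X)S).$$
The transmitter estimates $S_1=S_2=S$ under Hamming distortion, so $c_k(x)=x/2$. Fix $D_1=D_2=\beta/2$ with $0<\beta\le\frac12$. By Remark 1, the bound of [1] contains the pentagon
$$R_1\le C_0,\qquad R_2\le C_0,\qquad R_1+R_2\le C_0+H_{\rm b}(\beta).$$
The channel falls under case 2 of Corollary 6, so $\mathcal O(C_0)$ is asymptotically exact.

**Corollary 7.** *At these distortions, a nonnegative rate pair with $R_1+R_2=C_0+H_{\rm b}(\beta)$ belongs to $\mathcal O(C_0)$ if and only if*
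$$\max\{R_1,R_2\}\le C_0-\beta\log(q-1).$$

*Proof:* For sufficiency, take $P_X(1)=\beta$, constant $U_k$, and $B_k=Y_j$.

For necessity, (1d), (2) and (4) force $P_X(1)=\beta$ and
$$I(B_1;Y_1|Y_2)=I(X;Y_2|Y_1,B_1)=0.$$
Since $X=\mathbf 1\{Y_1\ne Y_2\}$, it follows that $X$ is a function of $(Y_1,B_1)$.

Suppose a value $b$ of $B_1$ is possible under two values $y\ne y'$ of $Y_2$. The pair $(Y_1,Y_2)$ has full support and $B_1-Y_2-Y_1$ is a Markov chain. So $(y,y,b)$ and $(y,y',b)$ are both possible values of $(Y_1,Y_2,B_1)$. They give different values of $X$, a contradiction.

Thus $B_1$ determines $Y_2$, and
$$I(B_1;Z|X,Y_1)\ge H(Y_2|X,Y_1)=\beta\log(q-1).$$
Now apply (1c). The bound on $R_2$ follows by symmetry. ∎

For $k=1$, constraints (1c), (1d) and (2) define a closed set in the variables $(R_1-C_0,R_2,D_1,D_2)$, and this set does not depend on $C_0$. By the proof above it excludes the pentagon's corner $(C_0,H_{\rm b}(\beta))$. Hence the gap between the bound of [1] and $\mathcal{CD}(C_0)$ stays bounded away from zero as $C_0\to\infty$, while the gap for $\mathcal O(C_0)$ vanishes.

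## V. Conclusion

For three classes of BCs with both outputs fed back, we determined the entire capacity-distortion region in the limit of a large common link. For arbitrary BCs we determined, in the same limit, the part where neither rate exceeds $C_0$ and the output of the higher-rate receiver is fed back.

Several questions remain open. The link capacity that our scheme needs grows exponentially with the length of its inner code, and we do not prove equality of the bounds at finite $C_0$. The strips $C_0<R_k\le C_0+\log|\mathcal X|$ are unresolved for general BCs. So is the exact region of the Dueck example in [1].

## Appendix A: Proof of Theorem 2

Take a sequence of codes achieving $(R_1,R_2,D_1,D_2)$, and write $W=(W_1,W_2)$. Let $Q$ be uniform on $[1:n]$ and independent of everything else. Put $(X,Y_1,Y_2,Z)=(X_Q,Y_{1,Q},Y_{2,Q},Z_Q)$. By Lemma 1, (2) holds up to $o(1)$. We prove (1) for $k=1$. The proof for $k=2$ is symmetric and uses the same $P_X$.

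Define
$$U^{(i)}=(W_1,X_0^i,Y_1^{i-1}),\qquad B^{(i)}=(W_2,X_0^n,Y_2^{i-1},Y_{1,i+1}^n),$$
and let $U=(U^{(Q)},Q)$ and $B=(B^{(Q)},Q)$. Memorylessness gives $U-X-(Y_1,Y_2,Z)$.

The code induces the pmf
$$P_W(w)\prod_{i=1}^nP_{Z|X}(z_i|x_i)\,P_{Y_1Y_2|XZ}(y_{1,i},y_{2,i}|x_i,z_i),\tag{6}$$
where $x_i$ and $x_{0,i}$ are functions of $(w,z^{i-1})$. Given $(W,Z^n)$, the output pairs are therefore independent, with laws $P_{Y_1Y_2|XZ}(\cdot|X_i,Z_i)$. This proves $B-(X,Z)-(Y_1,Y_2)$.

### A. Constraints (1a) and (1b)

Let $\theta=\sum_iH(X_{0,i}|W_1,X_0^{i-1},Y_1^{i-1})\ge0$. Apply Fano's inequality and the chain rule, placing $X_{0,i}$ before the time-$i$ outputs:
$$
\begin{aligned}
nR_1-o(n)&\le I(W_1;X_0^n,Y_1^n)\le nC_0-\theta+\sum_iI(U^{(i)};Y_{1,i}),\\
nR_2-o(n)&\le I(W_2;X_0^n,Y_1^n,Y_2^n|W_1)\\
&\le\theta+\sum_i\big[H(Y_{1,i},Y_{2,i}|U^{(i)})-H(Y_{1,i},Y_{2,i}|X_i)\big].
\end{aligned}
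$$
The first sum is at most $nI(U;Y_1)$, and the second equals $nI(X;Y_1,Y_2|U)$. The bound on $R_1$ gives (1a), and adding the two bounds gives (1b).

### B. Constraints (1c) and (1d)

Since $X_0^n$ is a function of $(W,Z^n)$,
$$
\begin{aligned}
H(X_0^n,Y_1^n|W)&=H(Y_1^n,Z^n|W)-H(Z^n|W,X_0^n,Y_1^n)\\
&=\sum_i\big[H(Y_{1,i},Z_i|X_i)-H(Z_i|W,X_0^n,Y_1^n,Z^{i-1})\big].
\end{aligned}
$$
By (6), the law of $Y_2^{i-1}$ given $(W,Z^n,Y_1^n)$ depends only on $(W,Z^{i-1},Y_1^{i-1})$. So adding $Y_2^{i-1}$ to the conditioning leaves the last entropy unchanged. The enlarged conditioning determines $(X_i,Y_{1,i},B^{(i)})$. Hence
$$
\begin{aligned}
H(X_0^n,Y_1^n|W)&\ge n\big[H(Y_1,Z|X)-H(Z|X,Y_1,B)\big]\\
&=n\big[H(Y_1|X)+I(B;Z|X,Y_1)\big].
\end{aligned}\tag{7}
$$
Constraint (1c) follows from (7) and
$$nR_1-o(n)\le I(W;X_0^n,Y_1^n)\le nC_0+nH(Y_1)-H(X_0^n,Y_1^n|W).$$

For the sum rate, Fano's inequality gives
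$$
\begin{aligned}
n(R_1+R_2)-o(n)&\le I(W_1;X_0^n,Y_1^n|W_2)+I(W_2;X_0^n,Y_2^n)\\
&=H(X_0^n,Y_2^n)+a_0-a_n-H(X_0^n,Y_1^n|W),
\end{aligned}
$$
where $a_i=H(Y_2^i,Y_{1,i+1}^n|W_2,X_0^n)$. By the chain rule,
$$a_{i-1}-a_i=H(Y_{1,i}|B^{(i)})-H(Y_{2,i}|B^{(i)}).$$
Sum over $i$, and use (7) and $H(X_0^n,Y_2^n)\le nC_0+nH(Y_2)$. This yields
$$R_1+R_2-o(1)\le C_0+I(B;Y_2)+H(Y_1|B)-H(Y_1|X)-I(B;Z|X,Y_1).$$
By (3), this is (1d).

### C. Cardinalities

By the support lemma [19, App. C], $|\mathcal X|+1$ values of $U$ suffice to preserve $P_X$, $H(Y_1|U)$ and $I(X;Y_1,Y_2|U)$. Likewise, $|\mathcal X||\mathcal Z|+1$ values of $B$ suffice to preserve $P_{XZ}$, $H(Y_1|B)-H(Y_2|B)$ and $H(Z|X,Y_1,B)$. The laws then lie in a compact set. Passing to a convergent subsequence removes the $o(1)$ terms. ∎

## Appendix B: Proof of Proposition 3

Take $k=1$. For a given law of $(U,X,Y_1,Y_2,Z,B)$, put
$$\alpha=I(X;Y_1|U),\qquad \iota=I(B;Z|X,Y_1).$$
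The right sides of (5a) and (5b) are $C_0+\rho$ and $C_0+\Gamma$, where
$$
\begin{aligned}
\rho&=I(U;Y_1)-[\iota-\alpha]^+,\\
\Gamma&=I(U;Y_1)+\alpha+H(B|U,Y_1)-H(B|Y_2)-\iota.
\end{aligned}\tag{8}
$$
The second formula uses $\iota=H(B|X,Y_1)-H(B|X,Z)$ and $I(B;X,Z|Y_2)=H(B|Y_2)-H(B|X,Z)$.

**Lemma 8.** *Suppose that output 1 is fed back. For each such law and each $\epsilon>0$ there is a finite $L_0$ such that*
$$\big(C_0+\rho-s,\ \Gamma-\rho+s,\ \mathbb E[c_1(X)],\ \mathbb E[c_2(X)]\big)\tag{9}$$
*is $\epsilon$-achievable whenever $0\le s\le C_0-L_0$.*

Parts A–D prove the lemma, and Part E deduces the proposition. By Lemma 1, we treat the distortions as additive input costs.

### A. Reduction to a Deterministic $B$

We use the strong functional representation lemma [18, Thm. 1]. For any finite-valued pair $(A,A')$, it provides a finite-valued $\Theta$, independent of $A$, such that $A'$ is a function of $(A,\Theta)$ and
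$$H(A'|\Theta)\le I(A;A')+\log(I(A;A')+1)+4.$$

Take $\ell$ i.i.d. copies of our variables. For each value of $(X^\ell,Y_1^\ell)$, apply this result to the conditional law of $(Z^\ell,B^\ell)$. Collect the resulting variables, drawn independently of each other and of $(U^\ell,X^\ell,Y_1^\ell,Y_2^\ell,Z^\ell)$, into one variable $\Theta$.

Because output 1 is fed back, $B^\ell$ is now realized as a function of $(X^\ell,\Theta,Z^\ell)$. Its joint law with the original variables is unchanged. By Jensen's inequality,
$$H(B^\ell|X^\ell,\Theta,Y_1^\ell)\le\ell\iota+\log(\ell\iota+1)+4.$$

Regard $\ell$ channel uses as one use with input $(X^\ell,\Theta)$, where the channel ignores $\Theta$. Use the auxiliaries $U^\ell$ and $B^\ell$. The new value of $\iota$ is at most $\ell\iota+o(\ell)$. All other information quantities in (8), the costs and the link capacity are multiplied by $\ell$. The new value of $\iota$ is also at least $\ell\iota$, since it equals $I(B^\ell,\Theta;Z^\ell|X^\ell,Y_1^\ell)$.

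Thus $\rho$ and $\Gamma$ change by $o(1)$ per original channel use. It suffices to prove Lemma 8 when $B$ is a function of $(X,Z)$. In that case
$$\iota=H(B|X,Y_1),\qquad \Gamma-\rho=I(X;Y_1,B|U)+[\iota-\alpha]^+-H(B|Y_2).\tag{10}$$

### B. An Inner Code That Is Decodable in Both Directions

Fix a small $\eta>0$ and let $m=\lceil1/\eta\rceil$. The constants in $O(\eta)$ below depend only on the alphabets and costs, which are now fixed. A *frame* consists of $m$ blocks of length $n$. Set
$$
\begin{aligned}
r_M&=[I(U;Y_1)-\eta]^+,& r_J&=[I(X;Y_1,B|U)-\eta]^+,\\
r_K&=[\alpha-\eta]^+,& r_\Lambda&=[\iota-\alpha]^++2\eta.
\end{aligned}
$$
Note that $r_K+r_\Lambda\ge\iota+\eta$. An index of rate $r$ takes $\lceil2^{nr}\rceil$ values, so an index of rate zero needs no decoding.

Independently for each block $t$, generate:

- i.i.d. $P_U$ codewords $\mathbf u_t(a)$, where $a$ has rate $r_M$;
- codewords $\mathbf x_t(a,a',a'')$, conditionally i.i.d. $P_{X|U}$ given $\mathbf u_t(a)$, where $a'$ and $a''$ have rates $r_J$ and $r_K$;
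- two independent uniform binnings of $\mathcal B^n$, of rates $r_K$ and $r_\Lambda$.

The frame carries independent uniform indices $M=(M_1,\dots,M_m)\in\mathcal M$ and $J=(J_1,\dots,J_m)\in\mathcal J$. In block $t$ the transmitter sends
$$\mathbf X_t=\mathbf x_t(M_t,J_t,K_{t-1}),\qquad K_0=1.$$
It then computes $\mathbf B_t$ from $(\mathbf X_t,\mathbf Z_t)$. Let $K_t$ and $\Lambda_t$ be the two bin indices of $\mathbf B_t$. Put $\Lambda=(\Lambda_1,\dots,\Lambda_m,K_m)$, with alphabet $\mathcal L$. Bold symbols without a block index refer to the whole frame.

The triple $(M_t,J_t,K_{t-1})$ is independent of the codebook of block $t$. So, averaged over codebooks, the sequences in that block are i.i.d. with the chosen law. They are also independent of that block's binnings. The other $\mathbf u_t$-codewords are independent of these sequences. The other $\mathbf x_t$-codewords in the selected cloud are conditionally independent of them given $\mathbf u_t(M_t)$.

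The packing lemma and Slepian–Wolf binning [19, Chs. 3 and 10] therefore show that each of the following can be recovered with error probability tending to zero as $n\to\infty$:

1. $M_t$ from $\mathbf Y_{1,t}$, by the choice of $r_M$;
2. $J_t$ from $(M_t,K_{t-1},\mathbf Y_{1,t},\mathbf B_t)$, by the choice of $r_J$;
3. $K_{t-1}$ from $(M_t,J_t,\mathbf Y_{1,t})$, by the choice of $r_K$;
4. $\mathbf B_t$ from $(K_t,\Lambda_t,\mathbf X_t,\mathbf Y_{1,t})$, because $r_K+r_\Lambda>H(B|X,Y_1)$.

Given $(\mathbf Y_1,\mathbf B)$, all bin indices are known, so steps 1 and 2 yield $(J,\Lambda)$. In the other direction, start from $(\mathbf Y_1,J,\Lambda)$. Steps 1 and 3 yield $M$ and $K_1,\dots,K_{m-1}$, and hence every $\mathbf X_t$. Since $\Lambda$ contains $K_m$, step 4 then yields $\mathbf B$.

For all large $n$ we can thus fix codebooks, binnings and maps $\gamma_0,\gamma,\gamma'$ such that, with probability at least $1-\eta$,
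$$M=\gamma_0(\mathbf Y_1),\qquad (J,\Lambda)=\gamma(\mathbf Y_1,\mathbf B),\qquad \mathbf B=\gamma'(\mathbf Y_1,J,\Lambda),\tag{11}$$
and every triple $(\mathbf X_t,\mathbf B_t,\mathbf Y_{2,t})$ is jointly typical.

Choose the typicality parameter small enough. The expected costs per channel use are then at most $\mathbb E[c_k(X)]+O(\eta)$. Counting conditionally typical sequences also gives
$$H(\mathbf B|\mathbf Y_2)\le1+mn\big(H(B|Y_2)+\eta+\eta\log|\mathcal B|\big).\tag{12}$$

### C. A Permutation as a Message

Let $T=\lceil1/\eta\rceil\,|\mathcal L|$. Identify $\mathcal L$ with a subset of $\mathbb Z_T$, and set $\Omega=\mathcal J\times\mathbb Z_T$. For each value $\mathbf y$ of $\mathbf Y_1$, define
$$\mathcal G_{\mathbf y}=\{\mathbf b:\gamma'(\mathbf y,\gamma(\mathbf y,\mathbf b))=\mathbf b\}.$$
The map $\gamma(\mathbf y,\cdot)$ is injective on this set, so $|\mathcal G_{\mathbf y}|\le|\mathcal J||\mathcal L|\le\eta|\Omega|$.

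Draw a function $f:\mathcal B^{mn}\to\Omega$ uniformly at random. By the union bound, the probability that $f(\mathbf b)=f(\mathbf B)$ for some $\mathbf b\in\mathcal G_{\mathbf Y_1}\setminus\{\mathbf B\}$ is at most $\eta$. Fix an $f$ for which this bound holds, and let $F=f(\mathbf B)$.

Delete from $\mathcal G_{\mathbf y}$ every element that shares its $f$-value with another element of $\mathcal G_{\mathbf y}$. On the remaining set, both $f$ and $\gamma(\mathbf y,\cdot)$ are injective into $\Omega$. Hence some permutation $\sigma_{\mathbf y}$ of $\Omega$ satisfies $\sigma_{\mathbf y}(f(\mathbf b))=\gamma(\mathbf y,\mathbf b)$ on that set. Together with (11), this gives
$$\Pr\big[\sigma_{\mathbf Y_1}(F)=(J,\Lambda)\big]\ge1-2\eta.\tag{13}$$

We now use one frame to convey $(M,\Pi)$ to Receiver 1 and $V$ to Receiver 2. Here $\Pi$ is a permutation of $\Omega$, $V\in\Omega$, and $M,\Pi,V$ are independent and uniform. The transmitter proceeds as follows.

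1. It writes $\Pi(V)=(J,\Lambda')$ and runs the inner code with $(M,J)$. These two indices are independent and uniform, as Part B requires.
2. At the end of the frame it knows $\Lambda$ and, from the feedback, $\mathbf Y_1$. It sets $\Delta=\Lambda-\Lambda'\bmod T$. Let $\tau_\Delta$ be the permutation of $\Omega$ that subtracts $\Delta$ from the second coordinate.
3. It sends over the link the offset $\Delta$ and the permutation
$$\Phi=\Pi^{-1}\circ\tau_\Delta\circ\sigma_{\mathbf Y_1}.$$

The link rate used is
$$L_0=\frac{\log T+\log(|\Omega|!)}{mn}.$$

Receiver 1 recovers $\Pi=\tau_\Delta\circ\sigma_{\mathbf Y_1}\circ\Phi^{-1}$ without error. By (11) and Fano's inequality,
$$I(M,\Pi;\mathbf Y_1,\Delta,\Phi)\ge\log(|\Omega|!)+(1-\eta)\log|\mathcal M|-1.\tag{14}$$

On the event in (13), we have $\Phi(F)=\Pi^{-1}(J,\Lambda')=V$. Fano's inequality gives $H(V|F,\Phi)\le1+2\eta\log|\Omega|$. Moreover,
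$$H(V|\mathbf Y_2,\Phi)\le H(F|\mathbf Y_2)+H(V|F,\Phi),$$
and $F$ is a function of $\mathbf B$. Therefore
$$I(V;\mathbf Y_2,\Phi)\ge(1-2\eta)\log|\Omega|-1-H(\mathbf B|\mathbf Y_2).\tag{15}$$

### D. Outer Codes and Rates

Keep the frame length fixed. Each frame uses only its own feedback. Successive frames therefore form a memoryless BC with inputs $(M,\Pi)$ and $V$, and with outputs $(\mathbf Y_1,\Delta,\Phi)$ and $(\mathbf Y_2,\Phi)$.

Use two independent random codebooks with i.i.d. uniform symbols on this BC. Each receiver then faces a memoryless point-to-point channel, so the mutual informations in (14) and (15) are simultaneously achievable rates per frame. Under random coding the frame costs are i.i.d. and bounded. Their average exceeds its mean by more than $\eta$ with vanishing probability. Counting this event as an error, we obtain deterministic codes that also meet the cost constraints up to $O(\eta)$.

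To respect causality, send several outer codewords in succession. The pairs $(\Delta,\Phi)$ belonging to one codeword travel on the link during the next. One extra period is needed at the end, and its effect on rates and costs vanishes as the number of periods grows.

The link has spare rate $C_0-L_0$. Give rate $s$ of it to Receiver 2 and the rest to Receiver 1. For $n$ large,
$$
\begin{aligned}
\frac{\log|\mathcal M|}{mn}&=I(U;Y_1)+O(\eta),\\
\frac{\log|\mathcal J|}{mn}&=I(X;Y_1,B|U)+O(\eta),\\
\frac{\log T}{mn}&=[\iota-\alpha]^++O(\eta).
\end{aligned}
$$
The last line uses that $K_m$ contributes only $r_K/m+o(1)$.

The term $\log(|\Omega|!)$ in (14) cancels the same term in $L_0$. So Receiver 1 obtains a rate of at least
$$C_0-s+\frac{(1-\eta)\log|\mathcal M|-1-\log T}{mn}\ge C_0+\rho-s-O(\eta).$$
By (10), (12) and (15), Receiver 2 obtains at least
$$s+I(X;Y_1,B|U)+[\iota-\alpha]^+-H(B|Y_2)-O(\eta)=\Gamma-\rho+s-O(\eta).$$
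Choosing $\eta$ small and then $n$ large proves Lemma 8. ∎

### E. Completion of the Proof

As the law varies, the vectors $(\rho,\Gamma,\mathbb E[c_1(X)],\mathbb E[c_2(X)])$ form a bounded subset of $\mathbb R^4$. Choose finitely many laws whose vectors form an $\epsilon/4$-net in the maximum norm. Apply Lemma 8 to each with $\epsilon/2$, and let $L_0$ be the largest of the resulting constants. Moving to a nearest net point changes each coordinate of (9) by at most $\epsilon/2$. So, for every law, (9) is $\epsilon$-achievable whenever $0\le s\le C_0-L_0$.

Let $L=2(L_0+\log|\mathcal X|)$ and $C_0\ge L$, and take a quadruple as in Proposition 3.

If $R_1+R_2\le C_0$, send both messages over the link and use a fixed input sequence whose type tends to $P_X$.

Otherwise $R_1>C_0/2$, because $R_1\ge R_2$. Set $s=C_0+\rho-R_1$. By (5a) and $\rho\le\log|\mathcal X|$,
$$0\le s\le C_0/2+\log|\mathcal X|\le C_0-L_0.$$
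The first coordinate of (9) is then $R_1$. The second is $C_0+\Gamma-R_1$, which is at least $R_2$ by (5b). The last two are at most $D_1$ and $D_2$ by (2). Hence the quadruple is $\epsilon$-achievable. ∎
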